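\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{framed}
\usepackage{times}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}

\newcommand{\EX}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\pr}[1]{\mathbf{P}\left[{#1}\right]}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\Ap}{A^{\text{p}}}
\newcommand{\Aa}{A^{\text{ave}}}

\begin{document}

\title{Peak Age of Information for Discrete Time\\ Infinite Server Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peak age and average age are the two standard summaries of information freshness. Tripathi, Talak, and Modiano obtained the average age of the discrete time G/G/$\infty$ queue, and left the optimization of its peak age open. We prove sharp bounds on this peak age, for i.i.d.\ service times and stationary ergodic sources of rate $\lambda$ that receive no feedback.
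For renewal sources, the ratio of peak age to average age $\Aa$ is at most $(1+o(1))\sqrt{2\lambda\Aa/27}$ as $\lambda\Aa\to\infty$, and the constant is best possible. For the same sources, replacing one preemptive server by infinitely many can square the peak age, measured in mean inter-generation times, and can do no worse.
Under a rate constraint, Bernoulli generation is within a factor of two of the least average age, and within a logarithmic factor of the least peak age. For every rate limit below one, we construct service distributions for which each source with near optimal average age pays this logarithmic factor.
\end{abstract}

\section{Introduction}
When status updates travel over many parallel paths, a newer update may overtake an older one. The infinite server queue is the basic model of such a network. Freshness at the destination is measured by the age of information (AoI), and is usually reported as either the average age~\cite{kaul} or the peak age~\cite{costa}. Peak age is often easier to compute, and is then used in place of average age.

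Average age for the M/M/$\infty$ queue was found in~\cite{kam}, and age optimal scheduling of parallel servers was studied in~\cite{bedewy}. In~\cite{determinacy,tradeoff}, the average age of the continuous time G/G/$\infty$ queue was derived, and heavy tailed service was shown to minimize it. The age distribution with infinitely many servers was obtained in~\cite{inoue_inf}, and a Palm calculus approach to systems with reordering was developed in~\cite{rizk}. More recently, exact analyses were given for the Erlang loss system~\cite{akar} and for the M/M/$c$ queue with server failures~\cite{dadlani}.

The work closest to ours is that of Tripathi, Talak, and Modiano~\cite{source}, on discrete time queues. It gives both age metrics for the preemptive last come first serve (LCFS) G/G/1 queue, but only the average age for the G/G/$\infty$ queue. The optimization of peak age with infinitely many servers is left open there, as it is in~\cite{determinacy}. One might hope to settle it with the results at hand. Average age might approximate peak age. The LCFS expression might be an upper bound, because infinitely many servers give an age that is no larger in any slot. A source that is good for average age might also be good for peak age.

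In this work, we show that all three expectations fail, and determine by how much. Throughout, service times are i.i.d., and the source is stationary, ergodic, and independent of them. We first prove that a source of rate $\lambda$ with average age $\Aa$ has peak age $O(\sqrt{\lambda}\,(\Aa)^{3/2})$. The exponent is sharp, and for renewal sources the best asymptotic constant is $\sqrt{2/27}$ (Theorem~\ref{thm:three}). For renewal sources we also prove a sharp quadratic bound in terms of the LCFS peak age (Theorem~\ref{thm:square}).

We then optimize over sources of rate at most $\lambda$. If $\Ap_*$ is the infimum of the peak age, Bernoulli generation comes within a factor $1+\ln(\lambda\Ap_*)$ of it, and within a factor of two of the least average age (Theorem~\ref{thm:ber}). For every $\lambda<1$, the logarithmic factor is asymptotically best possible, in the worst case over service distributions, among sources whose average age is within a constant factor of optimal (Theorem~\ref{thm:conflict}). To our knowledge, none of these worst case laws was known.

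\section{Age of Information}
We use the slotted model of~\cite{source}. Packet $i\in\mathbb{Z}$ is generated at the start of slot $Z_i$, where $Z_0=0$ and $Z_{i+1}=Z_i+X_i$. A \emph{source} is a stationary ergodic sequence $\{X_i\}$ of positive integers with finite mean, and its rate is $\lambda=1/\EX{X}$. It is a \emph{renewal source} if the $X_i$ are i.i.d.

The service times $S_i$ are i.i.d.\ positive integers, independent of the source, with $F(t)=\pr{S\le t}$. We make no moment assumption on $S$. Each packet has its own server, so packet $i$ is available at the destination from the start of slot $Z_i+S_i$. The age is
\begin{equation}\nonumber
A(t)=t-\max\{Z_i: Z_i+S_i\le t\}.
\end{equation}
As in~\cite{source}, $\Aa$ is the long run average of $A(t)$ over all slots, and $\Ap$ is its long run average over the slots with $A(t+1)\le A(t)$. To remove discretization terms, we write
\begin{equation}\nonumber
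\Pi\triangleq\Ap+1,\qquad \alpha\triangleq\Aa+\tfrac12 .
\end{equation}
We use $x_+=\max(x,0)$, and drop the index of packet $0$.

\section{G/G/$\infty$ Queue}
Following~\cite{determinacy,source}, let $D_i$ be the time from $Z_i$ until packet $i$ or a later packet becomes available. Let $U_i$ be the same quantity with packet $i$ excluded:
\begin{equation}\nonumber
D_i=\min_{j\ge i}\{Z_j+S_j\}-Z_i,\qquad U_i=X_i+D_{i+1}.
\end{equation}
Then $D_i=\min(S_i,U_i)$, and $S_i$ is independent of $U_i$. We call packet $i$ \emph{useful} if $S_i<U_i$, and set $r=\pr{S<U}$.

The next lemma collects the identities that we need. They are of a known type. The last expression in~\eqref{eq:peak} is the counterpart of~\cite[Eq.~(14)]{dadlani}, the density~\eqref{eq:density} follows the pattern of~\cite{inoue_gen,inoue_inf}, and~\eqref{eq:ave} is~\cite[Theorem~4]{source}.

\begin{framed}
\begin{lemma}\label{lem:basic}
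For every source, $\EX{(U-S)_+}=1/\lambda$ and
\begin{equation}\label{eq:peak}
\Pi=\frac{\EX{U\ind{S<U}}}{r}=\frac{1/\lambda+\EX{S\ind{S<U}}}{r}.
\end{equation}
Further, $\alpha=\EX{W}$, where $W$ has the density
\begin{equation}\label{eq:density}
\phi(t)=\lambda\pr{S\le t<U}=\lambda F(t)\pr{U>t}
\end{equation}
on $[0,\infty)$. For a renewal source, $W$ is distributed as an independent sum $X_e+D$, where $X_e$ has density $\lambda\pr{X>t}$. In that case,
\begin{equation}\label{eq:ave}
\alpha=\tfrac{\lambda}{2}\EX{X^2}+\EX{D}.
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
Choose $s$ with $F(s)>0$, and let $j\ge1$ be the first index with $S_j\le s$. Then $U\le Z_j+s$. Since $j$ is independent of the source, $\EX{U}\le s+1/(\lambda F(s))<\infty$. By stationarity, $\EX{(U-S)_+}=\EX{U}-\EX{D}=1/\lambda$. In particular, $r>0$ and $\phi$ integrates to one.

The times $C_i=Z_i+D_i$ are nondecreasing, and $C_i/i\to1/\lambda$ almost surely. Packet $i$ is the freshest available packet exactly when $C_i\le t<C_{i+1}=Z_i+U_i$. This interval is nonempty if and only if the packet is useful. The age then runs through $S_i,\ldots,U_i-1$, and only the last of these slots is a peak.

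The sequence $\{(X_i,S_i)\}$ is ergodic, being an independent pairing of an ergodic sequence and an i.i.d.\ one. The ergodic theorem gives~\eqref{eq:peak}, and also
\begin{align}
\Aa&=\tfrac{\lambda}{2}\EX{\big(U(U-1)-S(S-1)\big)\ind{S<U}}\nonumber\\
&=\int_0^\infty t\,\phi(t)\,dt-\tfrac12 .\nonumber
\end{align}
Finally, $\phi(t)/\lambda=\pr{U>t}-\pr{D>t}$, which equals $\pr{D_1\le t<D_1+X_0}$. For a renewal source $X_0$ and $D_1$ are independent, so $\phi$ is the density of $X_e+D$.
\end{IEEEproof}

We also need a benchmark that depends only on $F$ and $\lambda$. The function $G(u)=\EX{(u-S)_+}=\int_0^uF(t)\,dt$ is convex, unbounded, and strictly increasing where it is positive. Let $\beta$ be the unique solution of $G(\beta)=1/\lambda$.

\begin{framed}
\begin{lemma}\label{lem:beta}
Every source of rate $\lambda$ has $\EX{U}\le\beta$. For every event $B$ of positive probability,
\begin{equation}\label{eq:beta}
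\beta\le\frac{1/\lambda+\EX{S\ind{B}}}{\pr{B}}.
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
By Jensen's inequality and the independence of $S$ and $U$, we have $G(\EX{U})\le\EX{G(U)}=1/\lambda$. The second claim is a rearrangement of $\EX{(\beta-S)\ind{B}}\le G(\beta)$.
\end{IEEEproof}

\section{Peak Age versus Average Age}
Consider a G/G/$\infty$ queue of which we know only the rate and the average age. Our main result determines how large its peak age can be.

\begin{framed}
\begin{theorem}\label{thm:three}
Suppose that $\alpha<\infty$, and let $n=\lambda\alpha$.

(a) For every source and service distribution,
\begin{equation}\nonumber
\frac{\Pi}{\alpha}\le\sqrt{\frac{8n}{27}}+4 .
\end{equation}

(b) There is an absolute constant $C$ such that, for every renewal source and service distribution,
\begin{equation}\nonumber
\frac{\Pi}{\alpha}\le\sqrt{\frac{2n}{27}}+Cn^{1/4}.
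\end{equation}

(c) There is a sequence of queues with renewal sources, in which $X$ and $S$ each take two values, such that $\lambda\to1$, $n\to\infty$, and $\Pi/\alpha=(1+o(1))\sqrt{2n/27}$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
\textbf{1. Upper Bounds:}
We split the useful packets at a service time threshold $y\ge2\alpha$. Define
\begin{equation}\nonumber
r_y=\pr{S\le y,\ S<U},\qquad b_y=\EX{(W-y)_+}.
\end{equation}
By~\eqref{eq:density}, $\phi(t)\le\lambda r_y$ for $t\le y$. Hence
\begin{equation}\nonumber
\alpha-b_y=\int_0^y\pr{W>t}dt\ge\int_0^y(1-\lambda r_yt)_+\,dt .
\end{equation}
If $\lambda r_yy<1$, the last integral exceeds $y/2\ge\alpha$, which is impossible. The integral therefore equals $1/(2\lambda r_y)$. Since $r_y\le F(y)$, we obtain
\begin{equation}\label{eq:early}
\frac{1}{\lambda F(y)}\le\frac{1}{\lambda r_y}\le2(\alpha-b_y).
\end{equation}
In particular, $1/(\lambda r)\le2\alpha$ and $n\ge1/2$. For $t\ge y$ we have $\phi(t)\ge\lambda F(y)\pr{U>t}$, which gives
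\begin{equation}\label{eq:late}
\EX{(U-y)_+^2}\le\frac{2b_y}{\lambda F(y)}.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{align}
\EX{S\ind{S<U}}&\le yr+\EX{(U-y)_+\ind{y<S<U}}\nonumber\\
&\le yr+\sqrt{(r-r_y)\,\EX{(U-y)_+^2}} .\nonumber
\end{align}
We substitute this in~\eqref{eq:peak}, and use~\eqref{eq:late} together with $2\sqrt{r_y(r-r_y)}\le r$. The result is
\begin{equation}\label{eq:key}
\Pi\le2\alpha+y+\sqrt{\frac{\lambda b_y}{2}}\cdot\frac{1}{\lambda\sqrt{F(y)\,r_y}} .
\end{equation}
Take $y=2\alpha$. By~\eqref{eq:early}, the last term is at most $\sqrt{2\lambda b_y(\alpha-b_y)^2}$. Part (a) follows from
\begin{equation}\label{eq:cubic}
\max_{0\le b\le\alpha}b(\alpha-b)^2=\frac{4\alpha^3}{27}.
\end{equation}
For renewal sources, a counting argument asymptotically halves our estimate of the last factor in~\eqref{eq:key}. This yields part (b), and is given in Appendix~\ref{pf:renewal}.

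\textbf{2. Construction:}
For $p,\epsilon\in(0,1)$ and an integer $g\ge2$, consider the renewal source and service times
\begin{equation}\label{eq:example}
X=\begin{cases}g&\text{w.p. }\epsilon\\ 1&\text{otherwise,}\end{cases}
\quad
S=\begin{cases}1&\text{w.p. }p\\ g+1&\text{otherwise.}\end{cases}
\end{equation}
Call a packet \emph{fast} if its service time is $1$, and \emph{slow} otherwise. Fast packets are always useful, since $U\ge2$. Let $z$ be the probability that packet $0$ is slow and useful.

Suppose that, for some $j\ge1$, packets $0,\ldots,j$ are slow, $X_0=\cdots=X_{j-1}=1$, and $X_j=g$. Then no packet after packet $0$ is available before slot $g+2$, so packet $0$ is useful. These events are disjoint, and thus
\begin{equation}\label{eq:z}
z\ge(1-p)\,\epsilon\sum_{j\ge1}\big((1-p)(1-\epsilon)\big)^j=(1-o(1))\frac{\epsilon}{p},
\end{equation}
as $p\to0$ and $\epsilon/p\to0$. Since $r=p+z$,~\eqref{eq:peak} gives
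\begin{equation}\label{eq:exlow}
\Pi\ge\frac{gz}{p+z},
\end{equation}
and the right side is increasing in $z$.

Now set $\epsilon=p^2$ and $g=\lceil p^{-3/2}\rceil$, and let $p\to0$. Then $\Pi\ge(\frac12-o(1))p^{-3/2}$. Also, $\lambda\to1$ and $\EX{X^2}=(1+o(1))/p$. Waiting for the first fast packet shows that $\EX{D}\le1+(1-p)/(\lambda p)$. By~\eqref{eq:ave}, we have $n\to\infty$ and $\alpha\le(\frac32+o(1))/p$. Therefore,
\begin{equation}\nonumber
\alpha\sqrt{2n/27}\le\big(\tfrac12+o(1)\big)p^{-3/2}\le(1+o(1))\,\Pi .
\end{equation}
Together with part (b), this proves part (c).
\end{IEEEproof}

The construction works because a rare pause of the source makes about $1/p$ slow packets useful at once. They arrive in consecutive slots near the end of the pause, and each is counted as a peak of height about $g$. The pauses occupy a vanishing fraction of the time, yet produce about half of all peaks.

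\section{Infinite Servers versus the LCFS Queue}
Consider a renewal source with $q=\pr{S\le X}>0$, feeding a single LCFS server with preemption. Let $\Pi_{\text{L}}$ be one plus its peak age. By~\cite[Theorem~3]{source},
\begin{equation}\label{eq:lcfs}
\Pi_{\text{L}}=\frac{1/\lambda+\EX{S\ind{S\le X}}}{q}.
\end{equation}
With the same generation and service times, the G/G/$\infty$ queue delivers every packet at least as early. Its age is therefore no larger in any slot. Its peak age, however, can be much larger.

\begin{framed}
\begin{theorem}\label{thm:square}
For every renewal source and service distribution with $\pr{S\le X}>0$,
\begin{equation}\nonumber
\lambda\Pi\le(\lambda\Pi_{\text{L}})^2 .
\end{equation}
There is a sequence of such queues with $\lambda\Pi_{\text{L}}\to\infty$, along which the ratio of the two sides tends to one.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Since $S\le X$ implies $S<U$, we have $r\ge q$. By~\eqref{eq:lcfs}, $1/q\le\lambda\Pi_{\text{L}}$. Lemma~\ref{lem:beta}, with $B=\{S\le X\}$, gives $\EX{U}\le\Pi_{\text{L}}$. Thus $\Pi\le\EX{U}/r\le\lambda\Pi_{\text{L}}^2$.

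For sharpness, take~\eqref{eq:example} with $\epsilon=p^3$ and $g=\lceil p^{-4}\rceil$, and let $p\to0$. Then $\lambda=(1+o(1))p$ and $q=p$, so that $\lambda\Pi_{\text{L}}=1/p+\lambda$. By~\eqref{eq:z} and~\eqref{eq:exlow}, $\Pi\ge(1-o(1))p^{-3}$. Hence $\lambda\Pi\ge(1-o(1))p^{-2}$.
\end{IEEEproof}

Quadratic growth does not require a vanishing rate. The choice $\epsilon=p^2$ and $g=\lceil p^{-2}\rceil$ gives $\lambda\to1/2$ and $\Pi\ge(\frac18-o(1))\Pi_{\text{L}}^2$.

\section{Ber/G/$\infty$ Queue}
We now turn to optimization. Fix the service distribution and a rate limit $\lambda\in(0,1]$. Let $\Ap_*$ and $\Aa_*$ be the infima of peak and average age over all sources of rate at most $\lambda$. Consider the Bernoulli source, which generates a packet in each slot independently with probability $\lambda$. Denote its average age by $a$ and its peak age by $\Ap_{\text{Ber}}$.

\begin{framed}
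\begin{theorem}\label{thm:ber}
For every service distribution, we have $a=\sum_{k\ge0}\prod_{j=1}^k(1-\lambda F(j))$, and
\begin{equation}\nonumber
a\le\Ap_*\le\Ap_{\text{Ber}}\le a\big(1+\ln(\lambda a)\big).
\end{equation}
Moreover, $a/2\le\Aa_*\le a$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
\textbf{1. Bernoulli Source:}
Let $V=U-1$. Since $\EX{X^2}=(2-\lambda)/\lambda^2$,~\eqref{eq:ave} gives $a=\EX{V}$. The event $\{V>k\}$ says that no packet generated in slots $1,\ldots,k$ is available in slot $k+1$. Therefore,
\begin{equation}\nonumber
Q_k\triangleq\pr{V>k}=\prod_{j=1}^k(1-\lambda F(j)),
\end{equation}
which proves the expression for $a$. Also, $\pr{V=k}=\lambda F(k)Q_{k-1}$ and $r=\EX{F(V)}$. By the Cauchy--Schwarz inequality,
\begin{align}
1&=\Big(\sum_{k\ge1}\lambda F(k)Q_{k-1}\Big)^2\nonumber\\
&\le\sum_{k\ge1}\lambda^2F(k)^2Q_{k-1}\sum_{k\ge1}Q_{k-1}=\lambda ra .\label{eq:rber}
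\end{align}
In particular, $\lambda a\ge1$.

Since $F$ is nondecreasing, $Q_{k+j}\le Q_kQ_j$. Hence $m_k\triangleq\EX{(V-k)_+}=\sum_{j\ge k}Q_j\le aQ_k$. For $\theta\in[0,1]$, this gives
\begin{equation}\nonumber
\EX{(V-k-\theta)_+}=m_k-\theta Q_k\le m_ke^{-\theta/a}.
\end{equation}
By induction on $k$, $\EX{(V-x)_+}\le ae^{-x/a}$ for all real $x\ge0$. Using~\eqref{eq:peak} and~\eqref{eq:rber},
\begin{equation}\nonumber
\Ap_{\text{Ber}}\le x+\frac{\EX{(V-x)_+}}{r}\le x+\lambda a^2e^{-x/a}.
\end{equation}
Setting $x=a\ln(\lambda a)$ gives the upper bound.

\textbf{2. Arbitrary Sources:}
Lemma~\ref{lem:beta}, applied to the Bernoulli source, gives $a+1\le\beta$. Now take any source of rate $\lambda'\le\lambda$. By~\eqref{eq:peak}, and~\eqref{eq:beta} with $B=\{S<U\}$, it has $\Pi\ge\beta$. Thus $\Ap\ge a$.

For the same source,~\eqref{eq:density} and the convexity of $G$ give $\pr{W\le t}\le\lambda G(t)\le t/\beta$ for $0\le t\le\beta$. Hence $\alpha\ge\beta/2\ge(a+1)/2$, that is, $\Aa\ge a/2$.
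\end{IEEEproof}

We see that the average age of the Bernoulli source is a lower bound on the peak age of every source that meets the rate limit. The bound is attained when $S=1$, where $a=\Ap_{\text{Ber}}=1/\lambda$. It also follows that
\begin{equation}\label{eq:approx}
\Ap_{\text{Ber}}\le\Ap_*\big(1+\ln(\lambda\Ap_*)\big).
\end{equation}

\section{Optimizing Both Metrics}
One may ask whether a better source, such as a periodic one, keeps the constant factor for average age and removes the logarithm from~\eqref{eq:approx}. We show that no source does.

\begin{framed}
\begin{theorem}\label{thm:conflict}
Fix $\lambda\in(0,1)$ and $0<\eta<(1-\lambda)/3$. For small $p>0$, let
\begin{equation}\nonumber
\nu=\frac{1}{\lambda p},\qquad L=\big\lceil(1-3\eta)\,\nu\ln(1/p)\big\rceil .
\end{equation}
Let $S=1$ with probability $p$, and $S=L$ otherwise. Then the following hold as $p\to0$.

(a) Both $\Ap_*$ and $\Aa_*$ equal $(1+o(1))\nu$.

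(b) Every source of rate at most $\lambda$ with $\Aa\le\eta^2L/8$ has
\begin{equation}\nonumber
\Ap\ge(1-o(1))L=(1-3\eta-o(1))\,\Ap_*\ln(\lambda\Ap_*).
\end{equation}
The $o(1)$ terms do not depend on the source.
\end{theorem}
\end{framed}
\begin{IEEEproof}
As before, packets with $S=1$ are fast and always useful, and $z$ is the probability that packet $0$ is slow and useful. A slow packet is useful exactly when no fast packet is generated in the next $L-1$ slots.

For a source of rate $\lambda'\le\lambda$, we also use its slot-stationary version, whose law we denote by $\bar{\mathbf{P}}$. By the Palm inversion and Campbell formulas~\cite{baccelli}, under $\bar{\mathbf{P}}$ the age $A(t)$ has mean $\Aa$. In any $k$ given slots, the expected number of generated packets is $\lambda'k$, and the expected number of these that are slow and useful is $\lambda'zk$.

\textbf{1. The Two Infima:}
For $k<L$, we have $A(t)>k$ if and only if no fast packet was generated in the $k$ slots before $t$. By Jensen's inequality, this has probability at least $(1-p)^{\lambda k}$ under $\bar{\mathbf{P}}$. Hence
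\begin{equation}\nonumber
\Aa_*\ge\sum_{k=0}^{L-1}(1-p)^{\lambda k}=(1-o(1))\nu .
\end{equation}
By Theorem~\ref{thm:ber}, $\Aa_*\le a\le\sum_{k\ge0}(1-\lambda p)^k=\nu$, and $\Ap_*\ge a\ge\Aa_*$.

It remains to bound $\Ap_*$ from above. Take the renewal source in~\eqref{eq:example} with $\epsilon=(1/\lambda-1)/(g-1)$, which has rate $\lambda$. By~\eqref{eq:peak},
\begin{equation}\nonumber
\Pi=\frac{1/\lambda+p+Lz}{p+z}\le\nu+1+\frac{Lz}{p}.
\end{equation}
Let $g\to\infty$ with $p$ fixed. Then $z\to(1-p)^L\le p^{(1-3\eta)/\lambda}$. Since $(1-3\eta)/\lambda>1$ and $L=O(\nu\ln(1/p))$, we get $\Ap_*\le(1+o(1))\nu$.

\textbf{2. Sources with Small Average Age:}
Let $w=\lfloor\eta L\rfloor$. Let $N_1$ be the number of packets generated in slots $1,\ldots,w$, and $N_2$ the number generated in slots $1,\ldots,w+L$.

Given the source, if $N_1<1/(2p)$, then all $N_1$ packets are slow with probability at least $1-pN_1>1/2$. In that case $A(w+1)\ge w+1$, because $w<L$. By Markov's inequality,
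\begin{equation}\nonumber
\bar{\mathbf{P}}\Big[N_1<\frac{1}{2p}\Big]\le\frac{2\Aa}{w+1}\le\frac{\eta}{4}.
\end{equation}
The mean of $N_2$ is at most $(1+\eta)\lambda L$, so that
\begin{equation}\nonumber
\bar{\mathbf{P}}\big[N_2>(1+\eta)^2\lambda L\big]\le\frac{1}{1+\eta}\le1-\frac{\eta}{2}.
\end{equation}
Thus, with probability at least $\eta/4$, we have both $N_1\ge1/(2p)$ and $N_2\le(1+\eta)^2\lambda L$.

If all $N_2$ packets are slow, then the first $N_1$ of them are useful. Service times are independent of the source, so taking expectations gives
\begin{equation}\nonumber
\lambda'zw\ge\frac{\eta}{4}\cdot\frac{1}{2p}\,(1-p)^{(1+\eta)^2\lambda L}.
\end{equation}
Now $\lambda'w\le\lambda\eta L$, $p\lambda L=(1-3\eta+o(1))\ln(1/p)$, and $(1+\eta)^2(1-3\eta)\le1-\eta$. Therefore,
\begin{equation}\nonumber
z\ge\frac{(1-p)^{(1+\eta)^2\lambda L}}{8p\lambda L}\ge p^{\,1-\eta+o(1)} .
\end{equation}
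So $z/p\to\infty$, uniformly over these sources. Each useful slow packet is followed by a peak of at least $L$, and hence $\Ap\ge Lz/(p+z)=(1-o(1))L$.
\end{IEEEproof}

Since $L/\nu\to\infty$, part (b) eventually covers all sources whose average age is within any fixed factor of $\Aa_*$. As $\eta$ can be arbitrarily small, even the leading constant in~\eqref{eq:approx} cannot be improved by such sources. When $1/\lambda$ is an integer, they include the periodic source, for which~\eqref{eq:ave} gives $\Aa\le\nu$. Periodic generation minimizes peak age in the continuous time G/M/1 queues of~\cite{determinacy}, but here it loses an unbounded factor to a bursty renewal source of the same rate.

\section{Conclusion}
We studied the peak age of the discrete time G/G/$\infty$ queue, for stationary ergodic sources without feedback. Measured in mean inter-generation times, it can grow as the three-halves power of the average age and, for renewal sources, as the square of the LCFS peak age. Neither exponent can be exceeded. Under a rate limit below one, optimizing both metrics with a single source costs a logarithmic factor in the worst case, and Bernoulli generation achieves this factor. Peak age is therefore an unreliable substitute for average age when packets can overtake each other.

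We have not identified the source that minimizes peak age for a given service distribution. For sources that are not renewal, the best asymptotic constant in Theorem~\ref{thm:three} is determined only up to a factor of two.

\appendix

\subsection{Proof for Renewal Sources in Theorem~\ref{thm:three}}
\label{pf:renewal}
For $1/2\le n<256$, part (b) follows from part (a). Assume that $n\ge256$, and set
\begin{equation}\nonumber
K=n^{1/4}\ge4,\qquad x=K\alpha,\qquad\delta=\pr{D>x}.
\end{equation}
We will apply~\eqref{eq:key} with $y=2x$. All implied constants below are absolute.

\textbf{1. Truncation:}
By~\eqref{eq:early} and~\eqref{eq:late} at the threshold $2\alpha$,
\begin{equation}\nonumber
\EX{(U-2\alpha)_+^2}\le4b_{2\alpha}(\alpha-b_{2\alpha})\le\alpha^2 .
\end{equation}
Since $D\le U$, Markov's inequality gives
\begin{equation}\label{eq:delta}
\delta\le\frac{1}{(K-2)^2}\le\frac{4}{K^2}.
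\end{equation}
Define $\tau=\min(D,x)$, $Y_k=\min(X_k,x)$, $h=\EX{Y}$, and
\begin{equation}\nonumber
\sigma=\EX{\tau}+\tfrac{\lambda}{2}\EX{Y^2}=\EX{\tau}+\EX{X_e\ind{X_e\le x}}.
\end{equation}
Recall that $W$ is distributed as $X_e+D$ and has mean $\alpha$. Hence
\begin{equation}\label{eq:h}
1\ge\lambda h=\pr{X_e\le x}\ge1-1/K,
\end{equation}
and
\begin{equation}\label{eq:budget}
b_{2x}\le\EX{(X_e-x)_+}+\EX{(D-x)_+}\le\alpha-\sigma .
\end{equation}

\textbf{2. Counting Packets:}
Let
\begin{align}
M&=\min\{k\ge1:Z_k\ge\tau\},\nonumber\\
N&=\min\{k\ge0:S_k\le x\}.\nonumber
\end{align}
Note that $M\le\lceil x\rceil$. Write $e_1=\EX{\min(M,N)}$ and $e_2=\EX{(M-N)_+}$, so that $\EX{M}=e_1+e_2$.

For $k\ge0$, the event $\{k<M\}$ says that $Z_k<x$ and that $Z_j+S_j>Z_k$ for all $0\le j<k$. It is determined by the pairs $(X_j,S_j)$ with $0\le j<k$. Since the source is renewal, it is independent of the pairs with $j\ge k$.

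Suppose that $D\le x$, and let $k\ge0$ be the largest index with $Z_k+S_k=D$. Then $k<M$, $S_k\le x$, and $S_k<U_k$. A union bound over $k$, with the independence just noted, gives
\begin{equation}\nonumber
1-\delta\le\sum_{k\ge0}\pr{k<M}\,r_x=r_x(e_1+e_2).
\end{equation}
The same index shows that $D\le x$ implies $N<M$. The event $\{k<M,\ k\le N\}$ is independent of $S_k$, so
\begin{align}
1-\delta\le\pr{N<M}&=\sum_{k\ge0}\pr{k<M,\ k\le N}F(x)\nonumber\\
&\le F(x)(e_1+1).\nonumber
\end{align}
We multiply these two bounds, and use the inequality of arithmetic and geometric means, to get
\begin{equation}\label{eq:count}
\frac{1-\delta}{\sqrt{F(x)\,r_x}}\le e_1+\frac{e_2}{2}+\frac12 .
\end{equation}

\textbf{3. Overshoot:}
We bound the last inter-generation time by a sum of squares, in the spirit of Lorden's treatment of the renewal overshoot~\cite{lorden}. Since $Z_{M-1}<\tau$,
\begin{equation}\label{eq:over}
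\sum_{0\le k<M}Y_k\le\tau+Y_{M-1}.
\end{equation}
If $N<M$, then $Y_{M-1}\le(\sum_{N\le k<M}Y_k^2)^{1/2}$. The complementary event has probability at most $\delta$, and on it we use $Y_{M-1}\le x$.

Both $\{k<M\}$ and $\{N\le k<M\}$ are independent of $X_k$. Taking expectations in~\eqref{eq:over}, and applying Jensen's inequality to the square root, we obtain
\begin{align}
h(e_1+e_2)&\le\EX{\tau}+\sqrt{e_2\,\EX{Y^2}}+x\delta\nonumber\\
&\le\EX{\tau}+\frac{he_2}{2}+\frac{\EX{Y^2}}{2h}+x\delta .\nonumber
\end{align}
Subtract $he_2/2$ and divide by $\lambda h$. By~\eqref{eq:delta} and~\eqref{eq:h},
\begin{equation}\label{eq:wald}
\frac{1}{\lambda}\Big(e_1+\frac{e_2}{2}\Big)\le\frac{\sigma+4\alpha/K}{(1-1/K)^2}.
\end{equation}

\textbf{4. Peak Age:}
We have $\sigma\le\alpha$ and $1/\lambda=\alpha/n\le\alpha/K$. Also, $F(y)$ and $r_y$ are nondecreasing in $y$. Combining~\eqref{eq:delta},~\eqref{eq:count}, and~\eqref{eq:wald} therefore gives
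\begin{equation}\nonumber
\frac{1}{\lambda\sqrt{F(2x)\,r_{2x}}}\le\sigma+O(\alpha/K).
\end{equation}
Substituting this and~\eqref{eq:budget} in~\eqref{eq:key}, with $y=2x$, we get
\begin{equation}\nonumber
\Pi\le\sqrt{\frac{\lambda(\alpha-\sigma)\sigma^2}{2}}+O\Big(\alpha K+\frac{\alpha\sqrt{n}}{K}\Big).
\end{equation}
By~\eqref{eq:cubic}, the first term is at most $\alpha\sqrt{2n/27}$. Since $K=n^{1/4}$, the second is $O(\alpha n^{1/4})$. This proves part (b).

\end{document}
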